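# A Zero-One Law for Column Subset Selection Without Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given an $n\times d$ matrix $A$ and a loss $g$, we seek a few columns whose span fits $A$ nearly as well as the best rank-$k$ matrix, in the measure $\|M\|_g=\sum_{i,j}g(M_{ij})$. Song, Woodruff and Zhong showed that $O(k\log d)$ columns suffice if $g$ is approximately monotone and has an approximate triangle inequality. Their algorithm also needs a regression solver for $g$, and it pays that solver's approximation factor. We remove this third assumption. Using only evaluations of $g$, we find the columns and the coefficients in polynomial time, with a better approximation factor. For the $\ell_0$, Tukey, Cauchy and Geman–McClure losses, the factor drops from $\tilde O(k^2)$ or more to $O(k)$, which is optimal. This yields a full zero-one law for losses that do not decrease away from the origin. We also reduce the number of columns to $O(k+k\log_\beta(d/k))$ at the price of a $\mathrm{poly}(\beta)$ factor, and prove a lower bound that matches it for approximation factors above a constant times $k^2$. Finally, up to polylogarithmic factors, one solution computed without knowing $g$ achieves our guarantee for all losses with the two structural properties at once.

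## 1 Introduction

Low rank approximation in the Frobenius norm is easy to compute, but a few corrupted entries can ruin it. Generalized low rank models [UHZB16] therefore replace the square by another entrywise loss $g$. The most robust choices grow sublinearly or not at all. Examples are the Cauchy loss, the Tukey loss, and the $\ell_0$ loss $g(x)=\mathbf 1[x\ne0]$ of matrix rigidity and robust PCA.

Song, Woodruff and Zhong [SWZ19] treated all of these at once. Their main theorem assumes an approximate triangle inequality, approximate monotonicity, and a $\mathrm{reg}_g$-approximate regression algorithm. It selects $O(k\log d)$ columns with approximation factor
$$O(k\log k)\cdot \mathrm{ati}_{g,2k+1}\cdot \mathrm{mon}_g\cdot \mathrm{reg}_g .$$
The parameters $\mathrm{ati}$ and $\mathrm{mon}$ are defined below. Woodruff and Yasuda [WY23] saved a factor of about $\sqrt k$ for losses of at least linear growth, still assuming a regression algorithm.

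For sublinear losses that improvement does not apply, and regression is itself an obstacle. Tukey regression is NP-hard [CWW19], and $\ell_0$ regression is the nearest codeword problem. Bringmann, Kolev and Woodruff [BKW17] proved that some $k$ columns give a $(k+1)$-approximation for $\ell_0$. Their polynomial time algorithm has factor $O(k^2\log(d/k))$, and they left the optimal factor open. The bound in [SWZ19] is $O(k^2\log k)$.

**Question 1.1.** *Do the two structural properties alone give an efficient algorithm? If so, with what approximation factor and how many columns?*

**Notation.** Throughout, $A\in\mathbb R^{n\times d}$ with $n,d\ge2$ and $1\le k\le d$. We write $A_j$ for a column, $A_S$ for a set of columns, $A^i$ for a row, and $\mathrm{nnz}(A)$ for the number of nonzero entries. A *loss* is a function $g:\mathbb R\to\mathbb R_{\ge0}$ with $g(0)=0$ that is not identically zero. We put
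$$\mathrm{OPT}_g=\inf_{\mathrm{rank}(B)\le k}\|A-B\|_g.$$
Distances are Euclidean, $\log$ has base 2, and $\tilde O$ hides polylogarithmic factors.

Running times count arithmetic operations and evaluations of $g$, and charge $\mathrm{poly}(s)$ for an $s\times s$ eigendecomposition. They refer to *$b$-bit* inputs, whose entries are multiples of $2^{-b}$ of magnitude at most $2^b$. All other guarantees hold for arbitrary real matrices.

### 1.1 Our Results

#### 1.1.1 A Zero-One Law

We use the two structural properties of [SWZ19], together with one derived parameter.

**Approximate triangle inequality.** $\mathrm{ati}_{g,t}$ is the least number such that $g(\sum_{i=1}^t x_i)\le \mathrm{ati}_{g,t}\sum_i g(x_i)$ for all $x_1,\dots,x_t$.

**Monotone property.** $\mathrm{mon}_g$ is the least number such that $g(x)\le \mathrm{mon}_g\, g(y)$ whenever $|x|\le|y|$.

**Euclidean distortion.** $\mathrm{euc}_{g,t}$ is the least number such that $\|y\|_g\le \mathrm{euc}_{g,t}\|x\|_g$ for all $x,y\in\mathbb R^t$ with $\|y\|_2\le\|x\|_2$.

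Call $g$ *admissible* if $\mathrm{ati}_{g,2}$ and $\mathrm{mon}_g$ are finite. The notation $O_g$ hides constants that depend only on these two numbers. Repeated doubling gives
$$g(y)\le\lambda^{O_g(1)}g(x)\qquad\text{if }|y|\le\lambda|x|\text{ and }\lambda\ge2.\tag{1}$$
Call $g$ *subquadratic* if it is even and, on $(0,\infty)$, $g(x)$ is nondecreasing and $g(x)/x^2$ is nonincreasing. Such a loss has $\mathrm{mon}_g=1$ and $\mathrm{ati}_{g,2}\le4$, so the hidden constants are absolute.

**Sufficient conditions.** Our main theorem needs no regression property.

**Theorem 1.2.** *Let $g$ be admissible. There is an algorithm that accesses $g$ only by evaluating it, runs in expected time $\tilde O(\mathrm{nnz}(A)+d)\cdot\mathrm{poly}(k,b)$, and outputs a set $S$ of $O(k\log(2d/k))$ columns and a matrix $X$ such that, with probability at least $0.99$,*
$$\|A-A_SX\|_g\le O_g(\mathrm{euc}_{g,k})\cdot \mathrm{OPT}_g\le O_g(k\cdot \mathrm{ati}_{g,2k+1})\cdot \mathrm{OPT}_g .$$

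The second bound is that of [SWZ19] with the factor $\mathrm{reg}_g\log k$ removed. The first is often smaller by another factor of $k$. For losses of at least linear growth, it also implies the general bound of [WY23] up to $O_g(1)$. Lemma A.1 proves these comparisons and gives the last column of Table 1.

| Loss | Earlier factor | Theorem 1.2 |
|---|---|---|
| $\ell_0$ | $O(k^2\log k)$ [SWZ19] | $O(k)$ |
| Tukey, Cauchy, Geman–McClure | $O(k^2\log k)\cdot\mathrm{reg}_g$ [SWZ19] | $O(k)$ |
| $\lvert x\rvert^p$, $0<p<1$ | $O(k\log k)\cdot\mathrm{reg}_g$ [SWZ19] | $O(k^{1-p/2})$ |
| Huber | $O(k)$ [WY23, BMV23] | $O(\sqrt k)$ |

*Table 1: Approximation factors with $O(k\log d)$ columns. All these losses are subquadratic. Up to scaling and constant factors, Tukey and Geman–McClure are $\min(x^2,1)$, Cauchy is $\ln(1+x^2)$, and Huber is $\min(x^2,|x|)$.*

The first two rows cannot be improved, even by taking half of all columns.

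**Theorem 1.3.** *Let $g$ be the $\ell_0$, Tukey, Cauchy or Geman–McClure loss. For all $d>k$ there is a matrix $A$ with $d$ columns such that $\|A-A_SX\|_g> (k/3)\,\mathrm{OPT}_g$ for all $X$ and all $S$ with $|S|\le d/2$.*

**Necessary conditions.** In [SWZ19], necessity is shown by two examples, a jump function and the ReLU. Both are nondecreasing as one moves away from the origin. We classify every loss of this shape.

**Theorem 1.4.** *Let the loss $g$ be nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$. Exactly one of the following holds.*

* *(One.) There is a $C$ such that $g(2x)+g(-x)\le Cg(x)$ for all $x$. Then $g$ is admissible, and Theorem 1.2 gives a $k^{O_g(1)}$-approximation in polynomial time.*
* *(Zero.) For $k=1$, every $n\ge2$ and every $\alpha\ge1$, there is an $n\times n$ matrix with $\|A-A_SX\|_g>\alpha\,\mathrm{OPT}_g$ for all $X$ and all $S\ne[n]$.*

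#### 1.1.2 The Number of Columns

The number of columns in [SWZ19] can also be reduced.

**Theorem 1.5.** *Let $g$ be admissible and let $\beta\ge2$ be an integer. In expected time $\tilde O(\mathrm{nnz}(A)+d)\cdot\mathrm{poly}(k,b,\beta)$ one can find $S$ and $X$ with*
$$|S|=O\big(k+k\log_\beta(d/k)\big)$$
*such that, with probability at least $0.99$, the approximation factor is at most $\beta^{O_g(1)}\cdot k\cdot\mathrm{ati}_{g,2k+1}$. For subquadratic $g$ the factor is $O(k\beta^2\log\beta)$.*

For instance, take $\beta\approx k^{1/4}$. For the first two rows of Table 1, this gives $O(k\log d/\log k)$ columns and factor $\tilde O(k^{3/2})$, which beats [SWZ19] in both parameters.

The next theorem strengthens the $\Omega(\sqrt{\log n})$ column lower bound of [SWZ19].

**Theorem 1.6.** *There are constants $c,C>0$ such that the following holds for the Huber and Tukey losses. If $\alpha\ge2$ and $n\ge k\alpha^C$, then some $n\times n$ matrix requires at least $ck\log(n/k)/\log\alpha$ columns for an $\alpha$-approximation.*

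Take $\beta=\lfloor\alpha^{1/8}\rfloor$ in Theorem 1.5. For these two losses, the number of columns needed is then $\Theta(k\log(n/k)/\log\alpha)$ whenever $n\ge k\alpha^C$ and $\alpha$ is at least a large constant times $k^2$.

#### 1.1.3 One Subset for All Losses

At a polylogarithmic price, the algorithm does not need to know $g$.

**Theorem 1.7.** *There is an algorithm that receives only $A$ and $k$, runs in expected time $\tilde O(\mathrm{nnz}(A)+d)\cdot\mathrm{poly}(k,b)$, and outputs a set $S$ of $O(k\log n\log(2d/k))$ columns and a matrix $X$. With probability at least $0.99$, simultaneously for all admissible $g$,*
$$\|A-A_SX\|_g\le \mathrm{euc}_{g,k}\cdot\log^{O_g(1)}(nd)\cdot \mathrm{OPT}_g .$$
*For subquadratic $g$ the factor is $O(k\log^3(nd))$.*

Each loss is compared here with its own best rank-$k$ approximation.

### 1.2 Overview of our Approach and Related Work

**Replacing regression.** We keep the sampling scheme of Chierichetti et al. [CGK+17], which is also used in [BKW17, SWZ19, MW21, WY23]. One samples a set $H$ of $O(k)$ columns, removes the columns that $H$ fits well, and repeats. Its analysis rests on a symmetry: a random new column $j$ is a random member of $H\cup\{j\}$. These works fit column $j$ by regression, and they use the symmetry only to show that a good fit exists.

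We use the symmetry to compute the fit. View the rows of $A_{H\cup\{j\}}$ as points in $\mathbb R^s$, where $s=|H|+1$, and suppose they lie near a subspace $E$ of dimension at most $s/8$. The projection onto $E^\perp$ then gives an approximate linear relation for most of the $s$ columns. If $E$ is computed without knowing which column is $j$, then column $j$ is likely to be among them. Passing to Euclidean row norms on a narrow matrix is an idea used for $\ell_p$ in [SWZ17, MW21]. Here it costs a factor $\mathrm{euc}_{g,s}$.

**Subspace approximation for any monotone loss.** To find $E$, we need a constant factor approximation to $\min_F\sum_i h(\mathrm{dist}(z_i,F))$ over subspaces $F$ of dimension $O(k)$. The function $h$ may be bounded or discontinuous, and the dimension may grow only by a constant factor. The closest earlier results do not give this. Clarkson and Woodruff [CW15] treat losses with growth between linear and quadratic. Bhaskara and Kumar [BK18] allow outliers, but their dimension has an additional logarithmic factor.

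Our solver is a damped reweighting iteration, related to Tyler's scatter estimator [Tyl87], the Forster transform [For02] and Lewis weight iterations [CP15]. We do not need it to converge. One log-determinant potential shows that half of the iterates have small effective dimension. A second shows that most iterates compete with any fixed $F$. Some iterate therefore does both.

**Summing over rounds.** An expensive column may survive many rounds, and [SWZ19] limits the resulting loss to $O(\log k)$ by discounting the costliest columns. Woodruff and Yasuda [WY23] also remove this last factor. We remove it by adding the coordinates of the $k$ costliest sampled columns to the comparison subspace $F$.

**Other work.** Outside column subset selection, there are approximation schemes for $\ell_p$ with $0<p<2$ [BBB+19] and for $\ell_0$ [CFG+23]. These are polynomial only for fixed $k$. Our two hard instances adapt constructions from [BKW17] and [SWZ19].

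## 2 Algorithm for General Losses

A *$\gamma$-monotone profile* is a function $h:[0,\infty)\to[0,\infty)$ with $h(0)=0$ and $h(r)\le\gamma h(r')$ for $r\le r'$. The following lemma takes the place of the regression property. It is proved in Appendix C.

**Lemma 2.1 (Subspace solvers).** *Let $z_1,\dots,z_n\in\mathbb R^s$ be $b$-bit vectors, let $q\in[s]$, and put $C_0=4096$. In deterministic time $(n+1)\,\mathrm{poly}(s,b)$ one can find a subspace $E$ and radii $\rho_i\ge\mathrm{dist}(z_i,E)$ such that*
$$\sum_i h(\rho_i)\le4\gamma\sum_i h\big(8\,\mathrm{dist}(z_i,F)\big)\quad\text{for every subspace }F\text{ with }\dim F\le q,\tag{2}$$
*in either of two senses:*

*(I) for one given $\gamma$-monotone profile $h$, with $\dim E\le C_0q$;*

*(II) for all $\gamma$ and all $\gamma$-monotone profiles $h$ at once, with $\dim E\le C_0q\lceil2+\log n\rceil$.*

Fix one of the two solvers, with $q=2k$, and let $D$ be its dimension bound. Fix an integer $\beta\ge2$ and put
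$$s=4\beta D,\qquad h(r)=\max_{a\in[s]}a\cdot g(r/\sqrt a).\tag{3}$$
Then $h$ is a $\mathrm{mon}_g$-monotone profile, and it inherits (1) from $g$. Only solver (I) evaluates it.

For a set $K$ of $s$ columns, run the solver on the rows of $A_K$, with the columns in increasing order. Let $P_K$ be the orthogonal projection onto the orthogonal complement of its output $E$. This matrix depends only on the set $K$. Call $j\in K$ *free in $K$* if $(P_K)_{jj}\ge1/2$.

**Algorithm 1.**

1. Set $T\leftarrow[d]$ and $S\leftarrow\emptyset$.
2. While $|T|\ge s$, perform a round:
   * Draw a uniformly random $H\subseteq T$ of size $s-1$. Let $T'$ consist of those $j\in T\setminus H$ that are not free in $H\cup\{j\}$. Redraw $H$ until $|T'|\le|T|/\beta$.
   * Assign each $j\in T\setminus T'$ to $H$, with a coefficient vector $x_j\in\mathbb R^H$. If $j\in H$, take $x_j=e_j$. Otherwise take $x_j=-P_{H,j}/P_{jj}$, where $P=P_{H\cup\{j\}}$.
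   * Set $S\leftarrow S\cup H$ and $T\leftarrow T'$.
3. Add the final set $H=T$ to $S$, and assign each $j\in H$ to it with $x_j=e_j$.
4. Return $S$ and the matrix $X$ whose columns are the $x_j$, padded with zeros.

There are at most $1+\log_\beta(d/k)$ rounds. We show below that each takes at most two draws in expectation. The solver can ignore zero rows, and in one draw its inputs have at most $s\cdot\mathrm{nnz}(A)$ nonzero rows in total, in expectation. The expected running time is therefore $\tilde O(\mathrm{nnz}(A)+d)\cdot\mathrm{poly}(s,b)$.

### 2.1 Properties of a Random Block

Fix an admissible $g$ and any $B$ of rank at most $k$, and let $\Delta=A-B$. The *cost* of column $j$ is $\|\Delta_j\|_g$, with ties broken by index. For $K\subseteq[d]$, let $K^-$ be $K$ without its $k$ costliest columns, and put $\mathrm{tail}(K)=\|\Delta_{K^-}\|_g$.

Let $F_K\subseteq\mathbb R^K$ be spanned by the rows of $B_K$ and the vectors $e_j$ with $j\in K\setminus K^-$. Then
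$$\dim F_K\le2k,\qquad \mathrm{dist}(A_K^i,F_K)\le\|\Delta^i_{K^-}\|_2\quad\text{for every row }i.\tag{4}$$

The first lemma is deterministic. It says that most columns of a block are free, and that fitting each free column by the others is cheap in total.

**Lemma 2.2.** *Let $|K|=s$ and $P=P_K$. For each free $j$, put $x_j=-P_{K\setminus\{j\},j}/P_{jj}$. Then:*

*(I) at most $2D$ columns of $K$ are not free, and $\|x_j\|_2\le1$ for every free $j$;*

*(II) $\displaystyle\sum_{j\text{ free}}\|A_j-A_{K\setminus\{j\}}x_j\|_g\le O_g(\mathrm{euc}_{g,s})\cdot\mathrm{tail}(K)$.*

The second lemma shows that each column contributes to the tail in few rounds. Let $c_1\ge\dots\ge c_d$ be the sorted column costs, and define
$$w(m)=\sum_{a=1}^m c_a\min\Big(1,\frac{as}{km}\Big).$$

**Lemma 2.3.** *(I) Let $|T|=m\ge s$, and let $K$ be a uniformly random subset of $T$ of a fixed size at most $s$. Then $\mathbb E\,\mathrm{tail}(K)\le(s/m)\,w(m)$.*

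*(II) If $m_1,m_2,\ldots\in[d]$ satisfy $m_{\ell+1}\le m_\ell/2$, then $\sum_\ell w(m_\ell)\le(3+\log(s/k))\|\Delta\|_g$.*

Both lemmas are proved in Appendix A.

### 2.2 Correctness of the Algorithm

**Lemma 2.4.** *Each draw in Algorithm 1 is accepted with probability at least $1/2$, and*
$$\mathbb E\|A-A_SX\|_g\le O_g\big(\mathrm{euc}_{g,s}\log(s/k)\big)\cdot\mathrm{OPT}_g .$$

*Proof.* Condition on the set $T$ at the start of a round, and let $m=|T|$. Let $H$ and $K$ be uniform subsets of $T$ of sizes $s-1$ and $s$. By double counting, every function $f\ge0$ satisfies
$$\mathbb E_H\sum_{j\in T\setminus H}f(H\cup\{j\},j)=\frac{m-s+1}{s}\,\mathbb E_K\sum_{j\in K}f(K,j)\le\frac ms\,\mathbb E_K\sum_{j\in K}f(K,j).$$

First let $f(K,j)$ indicate that $j$ is not free in $K$. Lemma 2.2(I) gives $\mathbb E|T'|\le2Dm/s=m/(2\beta)$. By Markov's inequality, a draw is accepted with probability at least $1/2$.

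Next let $f(K,j)$ be the fitting cost of $j$ if $j$ is free in $K$, and zero otherwise. By Lemmas 2.2(II) and 2.3(I), a single draw has expected fitting cost at most $O_g(\mathrm{euc}_{g,s})\,w(m)$. Conditioning on acceptance at most doubles this.

The size of $T$ at least halves in each round, so Lemma 2.3(II) bounds the expected total by $O_g(\mathrm{euc}_{g,s}\log(s/k))\|\Delta\|_g$. The algorithm does not depend on $B$, so we may take the infimum over $B$. ∎

*Proof of Theorem 1.2.* Use solver (I) and $\beta=2$, so that $s=16C_0k$. Then $|S|\le s(2+\log(d/k))$. By Lemma A.1,
$$\mathrm{euc}_{g,s}=O_g(\mathrm{euc}_{g,k})\quad\text{and}\quad\mathrm{euc}_{g,k}=O_g(k\cdot\mathrm{ati}_{g,2k+1}).$$
Lemma 2.4 and Markov's inequality finish the proof. ∎

## References

[AB13] H. Avron and C. Boutsidis. Faster subset selection for matrices and applications. *SIAM J. Matrix Anal. Appl.*, 2013. arXiv:1201.0127.

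[BBB+19] F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee and D. P. Woodruff. A PTAS for $\ell_p$-low rank approximation. *SODA*, 2019.

[BK18] A. Bhaskara and S. Kumar. Low rank approximation in the presence of outliers. arXiv:1804.10696, 2018.

[BKW17] K. Bringmann, P. Kolev and D. P. Woodruff. Approximation algorithms for $\ell_0$-low rank approximation. *NIPS*, 2017. arXiv:1710.11253.

[BMV23] A. Bhaskara, S. Mahabadi and A. Vakilian. Tight bounds for volumetric spanners and applications. arXiv:2310.00175, 2023.

[CFG+23] V. Cohen-Addad, C. Fan, S. Ghoshal, E. Lee, A. de Mesmay, A. Newman and T. C. Wang. A PTAS for $\ell_0$-low rank approximation: solving dense CSPs over reals. arXiv:2311.00892, 2023.

[CGK+17] F. Chierichetti, S. Gollapudi, R. Kumar, S. Lattanzi, R. Panigrahy and D. P. Woodruff. Algorithms for $\ell_p$ low rank approximation. *ICML*, 2017.

[CP15] M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.

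[CW15] K. L. Clarkson and D. P. Woodruff. Input sparsity and hardness for robust subspace approximation. *FOCS*, 2015.

[CWW19] K. L. Clarkson, R. Wang and D. P. Woodruff. Dimensionality reduction for Tukey regression. *ICML*, 2019.

[For02] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 2002.

[MW21] A. V. Mahankali and D. P. Woodruff. Optimal $\ell_1$ column subset selection and a fast PTAS for low rank approximation. *SODA*, 2021.

[SWZ17] Z. Song, D. P. Woodruff and P. Zhong. Low rank approximation with entrywise $\ell_1$-norm error. *STOC*, 2017.

[SWZ19] Z. Song, D. P. Woodruff and P. Zhong. Towards a zero-one law for column subset selection. *NeurIPS*, 2019. arXiv:1811.01442.

[Tyl87] D. E. Tyler. A distribution-free M-estimator of multivariate scatter. *Ann. Statist.*, 1987.

[UHZB16] M. Udell, C. Horn, R. Zadeh and S. Boyd. Generalized low rank models. *Found. Trends Mach. Learn.*, 2016.

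[WY23] D. P. Woodruff and T. Yasuda. New subset selection algorithms for low rank approximation: offline and online. *STOC*, 2023. arXiv:2304.09217.

## A Remaining Proofs for the Upper Bounds

### A.1 Bounds on the Euclidean Distortion

Since $g(0)=0$, we may pad vectors and sums with zeros. In particular $\mathrm{ati}_{g,t}$ and $\mathrm{euc}_{g,t}$ are nondecreasing in $t$.

**Lemma A.1.** *Let $g$ be admissible.*

*(I) If $x\in\mathbb R^t$ and $|u|\le\|x\|_2$, then $g(u)\le2\,\mathrm{mon}_g\,\mathrm{ati}_{g,2t}\|x\|_g$. Hence $\mathrm{euc}_{g,t}\le2t\,\mathrm{mon}_g\,\mathrm{ati}_{g,2t}$.*

*(II) If $g(v)/g(u)\ge\mathrm{lin}_g|v/u|$ whenever $0<|u|\le|v|$, then $\mathrm{euc}_{g,t}\le2\sqrt t\,\mathrm{mon}_g\,\mathrm{ati}_{g,2t}/\mathrm{lin}_g$.*

*(III) For integers $c\ge2$, $\mathrm{euc}_{g,ct}\le c^{O_g(1)}\mathrm{euc}_{g,t}$ and $\mathrm{ati}_{g,ct}\le c^{O_g(1)}\mathrm{ati}_{g,t}$.*

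*(IV) If $g$ is subquadratic, then $g(\|x\|_2)\le\|x\|_g$. If also $g(u)/u^p$ is nondecreasing on $(0,\infty)$, where $0\le p\le2$, then $\mathrm{euc}_{g,t}\le t^{1-p/2}$. The choice $p=0$ is always valid.*

*(V) For $h$ as in (3) and $y\in\mathbb R^s$, we have $h(\|y\|_2)\le\mathrm{euc}_{g,s}\|y\|_g$. Also $\|y\|_g\le3\,\mathrm{mon}_g\,h(r)$ for every $r\ge\|y\|_2$.*

*Proof.* (I) Let $v$ be the sum of the positive entries of $x$ or the sum of its negative entries, whichever is larger in magnitude. Then $|u|\le\|x\|_1\le|2v|$. Moreover $2v$ is a sum of at most $2t$ terms, in which each entry of $x$ appears at most twice.

(II) If $\|y\|_2\le r=\|x\|_2$ and $r>0$, then
$$\|y\|_g\le \frac{g(r)\|y\|_1}{r\,\mathrm{lin}_g}\le\frac{\sqrt t\,g(r)}{\mathrm{lin}_g}.$$
Now apply (I).

(III) Let $\|y\|_2\le\|x\|_2$, and cut both vectors into $c$ pieces of length $t$. Let $x'$ be the piece of $x$ of largest norm. Every piece of $y$ has norm at most $\|\sqrt c\,x'\|_2$. So $\|y\|_g\le c\,\mathrm{euc}_{g,t}\|\sqrt c\,x'\|_g$, and (1) applies. Grouping terms gives $\mathrm{ati}_{g,ct}\le\mathrm{ati}_{g,2}^{\lceil\log c\rceil}\mathrm{ati}_{g,t}$.

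(IV) Let $r=\|x\|_2>0$. Then $\|x\|_g\ge\sum_j(x_j/r)^2g(r)=g(r)$. If $\|y\|_2\le r$, then Hölder's inequality gives
$$\|y\|_g\le g(r)\sum_{j:\,y_j\ne0}|y_j/r|^p\le t^{1-p/2}g(r).$$

(V) For the first claim, compare $y$ with the vector that has $a$ entries equal to $\|y\|_2/\sqrt a$ and is zero elsewhere. For the second, put $a_j=\min(s,\lfloor r^2/y_j^2\rfloor)$ whenever $y_j\neq0$. Then $|y_j|\le r/\sqrt{a_j}$, so $g(y_j)\le\mathrm{mon}_g\,h(r)/a_j$. Finally, $\sum_j1/a_j\le\sum_j(1/s+2y_j^2/r^2)\le3$. ∎

### A.2 Proof of Lemma 2.2

(I) The numbers $1-P_{jj}$ are nonnegative and sum to $\dim E\le D$. So at most $2D$ of them exceed $1/2$. Since $\|Pe_j\|_2^2=P_{jj}$, a free column has
$$\|x_j\|_2^2=(P_{jj}-P_{jj}^2)/P_{jj}^2\le1.$$

(II) We have $A_j-A_{K\setminus\{j\}}x_j=A_KPe_j/P_{jj}$. If $z_i$ is row $i$ of $A_K$, then entry $i$ of this residual is $(Pz_i)_j/P_{jj}$. Collect these entries over the free $j$ into a vector $y^{(i)}$. Then
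$$\|y^{(i)}\|_2\le2\|Pz_i\|_2=2\,\mathrm{dist}(z_i,E)\le2\rho_i .$$
Therefore
$$\sum_i\|y^{(i)}\|_g\le O_g(1)\sum_ih(\rho_i)\le O_g(1)\sum_ih\big(\|\Delta^i_{K^-}\|_2\big)\le O_g(\mathrm{euc}_{g,s})\,\mathrm{tail}(K).$$
The first step uses Lemma A.1(V) and (1). The second uses (2) with $F=F_K$, then (4) and (1). The third uses Lemma A.1(V) again. ∎

### A.3 Proof of Lemma 2.3

(I) The $a$-th costliest column of $T$ has cost at most $c_a$, and it lies in $K$ with probability at most $s/m$. Given that it does, the expected number of costlier columns in $K$ is at most $(a-1)(s-1)/(m-1)\le as/m$. The column belongs to $K^-$ only if this number is at least $k$. By Markov's inequality, this has conditional probability at most $\min(1,as/(km))$. Summing over $a$ proves the claim.

(II) Fix $a$. In increasing order, the values $m_\ell\ge a$ are at least $a,2a,4a,\dots$. The total coefficient of $c_a$ is therefore at most
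$$\sum_{u\ge0}\min(1,2^{-u}s/k)\le3+\log(s/k).\qquad∎$$

### A.4 Proof of Theorem 1.5

We use the following published result.

**Fact A.2** ([AB13, Theorem 3.5]). *Let $V\in\mathbb R^{D\times N}$ have orthonormal rows, and let $D<r\le N$. In deterministic polynomial time one can find $J\subseteq[N]$ with $|J|\le r$ such that $V_J$ has rank $D$ and*
$$\|V_J^\dagger\|_2\le\frac{1+\sqrt{N/r}}{1-\sqrt{D/r}} .$$

Run Algorithm 1 with solver (I), so that $D=2C_0k$ and $s=4\beta D$. We shrink every selected set $H$, including the final one, to at most $4D$ columns. This gives the claimed number of columns. If $|H|\le4D$, we leave $H$ unchanged.

Otherwise, run solver (I) on the rows $z_i$ of $A_H$, with $q=2k$ and the profile $g|_{[0,\infty)}$. Enlarge its output $E$ to dimension exactly $D$; the radii $\rho_i$ remain valid. Let the rows of $V$ be an orthonormal basis of $E$, and apply Fact A.2 with $r=4D$ to obtain $J\subseteq H$.

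For each column $j$ assigned to $H$, replace $x_j$ by the vector $y_j$ that equals $V_J^\dagger Vx_j$ on $J$ and is zero elsewhere. Then $Vy_j=Vx_j$, so $x_j-y_j\perp E$. Since $\|x_j\|_2\le1$ and $|H|\le4\beta D$,
$$\|x_j-y_j\|_2\le1+2(1+\sqrt\beta)\le5\sqrt\beta .$$
It follows that $|\langle z_i,x_j-y_j\rangle|\le5\sqrt\beta\,\rho_i$ for every row $i$.

Choose $\lambda,\kappa\ge1$ such that $g(\sqrt\beta u)\le\lambda g(u)$ for all $u$, and $g(\|x\|_2)\le\kappa\|x\|_g$ for all $x\in\mathbb R^s$. By (1), (2) and (4),
$$\|A_H(x_j-y_j)\|_g\le O_g(\lambda)\sum_ig(\rho_i)\le O_g(\lambda\kappa)\,\mathrm{tail}(H).$$

A round with $|T|=m$ assigns at most $m$ columns. By Lemma 2.3(I) and the acceptance probability, its accepted set satisfies $\mathbb E[m\cdot\mathrm{tail}(H)]\le2s\,w(m)$. The final set is assigned fewer than $s$ columns and has tail at most $\|\Delta\|_g$. By Lemma 2.3(II), the changes have expected total cost at most $O_g(\lambda\kappa s\log(s/k))\|\Delta\|_g$.

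Since $\mathrm{euc}_{g,s}\le\mathrm{mon}_g\,\kappa s$, Lemma 2.4 gives the same bound for the original residual. We combine the two using $\mathrm{ati}_{g,2}$ and take the infimum over $B$. The expected approximation factor is
$$O_g(\lambda\kappa\cdot k\beta\log\beta).$$

In general, (1) and Lemma A.1(I),(III) allow $\lambda=\beta^{O_g(1)}$ and $\kappa=\beta^{O_g(1)}\mathrm{ati}_{g,2k}$. For subquadratic $g$ we may take $\lambda=\beta$ and $\kappa=1$. Markov's inequality completes the proof. ∎

### A.5 Proof of Theorem 1.7

Run Algorithm 1 with solver (II) and $\beta=2$. Then $s=O(k\log n)$, the number of columns is as claimed, and the algorithm never uses $g$. Lemma 2.4 bounds $\mathbb E\|R\|_g$ for every admissible $g$, where $R=A-A_SX$. It remains to find one event on which all these bounds hold.

The matrix $R$ has finitely many possible values. Let $\Theta$ be the finite set of possible nonzero magnitudes of its entries. For $\theta\in\Theta$, let $N(\theta)$ count the entries with $|R_{ij}|\ge\theta$, and put $f(\theta)=\mathbb EN(\theta)\le nd$.

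Split $\Theta$ into one class with $f<1/200$ and $L=O(\log(nd))$ classes of the form $2^u/200\le f<2^{u+1}/200$. Apply Markov's inequality at the least element of each nonempty class. With probability at least $0.99$, we have $N=0$ at the least element of the first class, and $N\le200Lf$ at the least element of each other class. Since $N$ is nonincreasing, on this event
$$N(\theta)\le400L\,f(\theta)\qquad\text{for all }\theta\in\Theta .$$

Given $g$, put $\bar g(r)=\sup_{|x|\le r}g(x)$, so that $g(x)\le\bar g(|x|)\le\mathrm{mon}_g\,g(x)$. Because $\bar g$ is nondecreasing and $\bar g(0)=0$, the sum $\sum_{i,j}\bar g(|R_{ij}|)$ is a fixed nonnegative linear combination of the $N(\theta)$. On the event above, every admissible $g$ therefore satisfies
$$\|R\|_g\le400L\,\mathrm{mon}_g\,\mathbb E\|R\|_g\le O_g\big(\mathrm{euc}_{g,s}\log(s/k)\log(nd)\big)\,\mathrm{OPT}_g .$$
Lemma A.1(III) and (IV) give the two stated factors. ∎

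## B Necessity of the Conditions on $g$

*Proof of Theorem 1.4.* Suppose that (Zero) fails for some $n$ and $\alpha$. Given reals $u,v$, let $A=(u-v)I_n$ and $B=-v\mathbf 1\mathbf 1^\top$. Every entry of $A-B$ is $u$ or $v$, so $\mathrm{OPT}_g\le n^2(g(u)+g(v))$. If $j\notin S$, then entry $(j,j)$ of $A-A_SX$ equals $u-v$ for every $X$. With $C'=\alpha n^2$, we obtain
$$g(u-v)\le C'\big(g(u)+g(v)\big).$$
Taking $u=0$ gives $g(-v)\le C'g(v)$. Taking $v=-u$ then gives $g(2u)\le C'(1+C')g(u)$. So the inequality in (One) holds.

Conversely, suppose that it holds, with $C\ge1$. If $|x|\le|y|$, the shape of $g$ gives
$$g(x)\le\max(g(y),g(-y))\le Cg(y).$$
Applying this to $|x+y|\le|2y|$ gives $g(x+y)\le Cg(2y)\le C^2g(y)$. Thus $g$ is admissible, and $\mathrm{ati}_{g,2k+1}=O_g(k^{O_g(1)})$ by Lemma A.1(III). For $k=1$, Theorem 1.2 gives an $O_g(1)$-approximation from $O(\log n)$ columns. For large $n$ this is a proper subset, so (Zero) fails. ∎

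## C Subspace Solvers

### C.1 A Given Profile: Proof of Lemma 2.1(I)

We prove (2) with $2\gamma$ in place of $4\gamma$. We also show that all nonzero radii lie in a set $\Gamma$ of size $\mathrm{poly}(s,b)$ that does not depend on $h$.

**Scales.** Put $R=s2^b$ and $\sigma=(s4^b)^{-s}$. Then $\|z_i\|_2\le R$. Moreover, if the columns of $U$ are linearly independent points $z_i$, then the least singular value of $U$ is at least $\sigma$. Indeed, $2^bU$ is an integer matrix, so the product of its singular values is at least $1$, and each of them is at most $s4^b$.

These are the only uses of the bit bound. Suitable $R$ and $\sigma$ exist for any finite set of real points, so only the running time depends on it.

**The iteration.** Set
$$\epsilon=\frac{\sigma}{2s},\qquad\eta=\frac1{512q},\qquad\Lambda=1+\frac{R^2}{\eta\epsilon^2},\qquad N=\lceil256\,q\ln\Lambda\rceil .$$
Start from $G_0=I$. In step $t=0,\dots,N-1$, do the following.

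1. Put $M=G_t^{-1}$ and $r_i=(z_i^\top Mz_i)^{1/2}$.
2. If $r_i\le\epsilon$, put $\rho_i=0$. Otherwise let $\rho_i$ be the power of two in $[2r_i,4r_i)$.
3. Put $\mathrm{cost}_t=\sum_ih(\rho_i)$ and $\mu_i=h(\rho_i)/\mathrm{cost}_t$. If $\mathrm{cost}_t=0$, put all $\mu_i=0$.
4. Update
$$W=\sum_{i:\,\rho_i>0}\frac{4\mu_i}{\rho_i^2}\,z_iz_i^\top,\qquad G_{t+1}=(1-\eta)(G_t+W)+\eta I .$$

Since $\rho_i\ge2r_i>2\epsilon$ for every term of $W$, we have $\mathrm{tr}(MW)\le1$ and $\|W\|_2\le R^2/\epsilon^2$. The identity $G_{t+1}-I=(1-\eta)(G_t-I+W)$ then gives, by induction,
$$I\preceq G_t\preceq\Lambda I.$$
In particular $r_i\le R$. So we may let $\Gamma$ be the set of powers of two in $(2\epsilon,4R)$. Both $|\Gamma|$ and $N$ are $\mathrm{poly}(s,b)$, which gives the running time.

Put $\tau_t=\mathrm{tr}(I-G_t^{-1})\ge0$, and call step $t$ *thin* if $\tau_t\le1024q$.

**Claim C.1.** *At least $N/2$ steps are thin.*

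*Proof.* By concavity of $\ln\det$,
$$\ln\det G_{t+1}-\ln\det G_t\le\mathrm{tr}\big(M(G_{t+1}-G_t)\big)=(1-\eta)\,\mathrm{tr}(MW)-\eta\tau_t\le1-\eta\tau_t .$$
We have $\ln\det G_0=0$ and $\ln\det G_N\ge0$. Hence the average of the $\tau_t$ is at most $1/\eta=512q$, and Markov's inequality applies. ∎

Now fix a subspace $F$ of dimension at most $q$, and let $\delta_i=\mathrm{dist}(z_i,F)$. Call a step *bad* if $\sum_{i:\,\rho_i>8\delta_i}\mu_i>1/2$.

**Claim C.2.** *At most $N/6$ steps are bad.*

*Proof.* Let $V\in\mathbb R^{s\times q}$ have orthonormal columns whose span contains $F$. Define
$$\Psi_t=-\ln\det(V^\top G_t^{-1}V).$$
Then $\Psi_0=0$ and $\Psi_N\le q\ln\Lambda\le N/256$.

In step $t$, put $Y=M^{1/2}WM^{1/2}$. It is positive semidefinite with trace at most $1$, so $(I+Y)^{-1}\preceq I-Y/2$. Since $G_{t+1}\succeq(1-\eta)(G_t+W)$,
$$G_{t+1}^{-1}\preceq(1-\eta)^{-1}M^{1/2}(I-Y/2)M^{1/2}.$$
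Let $Z=M^{1/2}V$, and let $\Pi=Z(Z^\top Z)^{-1}Z^\top$ be the projection onto its column span. Concavity of $\ln\det$ gives
$$\ln\det\big(Z^\top(I-Y/2)Z\big)\le\ln\det(Z^\top Z)-\tfrac12\mathrm{tr}(\Pi Y).$$
Also $q\ln(1-\eta)\ge-2q\eta=-1/256$. Combining these facts,
$$\Psi_{t+1}-\Psi_t\ge-\frac1{256}+\frac12\mathrm{tr}(\Pi Y)=-\frac1{256}+2\sum_{i:\,\rho_i>0}\mu_i\frac{\|\Pi M^{1/2}z_i\|_2^2}{\rho_i^2}.\tag{5}$$

Because $M\preceq I$, the point $M^{1/2}z_i$ lies within distance $\delta_i$ of the column span of $Z$. Hence $\|\Pi M^{1/2}z_i\|_2^2\ge r_i^2-\delta_i^2$. If $\rho_i>8\delta_i$, this is at least
$$\rho_i^2\Big(\frac1{16}-\frac1{64}\Big)=\frac{3\rho_i^2}{64}.$$
So the last term of (5) is always nonnegative, and it is at least $3/64$ in a bad step. If there are $N'$ bad steps, summing (5) yields $3N'/64-N/256\le N/256$. Thus $N'\le N/6$. ∎

**The output.** The algorithm picks the thin step of least cost and returns its radii. This choice does not depend on $F$. By the two claims, some thin step $t$ is not bad for $F$. In that step,
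$$\mathrm{cost}_t\le2\sum_{i:\,\rho_i\le8\delta_i}h(\rho_i)\le2\gamma\sum_ih(8\delta_i).$$
The chosen step costs no more, which proves (2).

It remains to construct $E$ from the chosen step, which we now denote by $t$. Let $E_1$ be spanned by the eigenvectors of $M$ with eigenvalue below $1/4$. Let $E_0$ be spanned by the points with $r_i\le\epsilon$. Return $E=E_0+E_1$.

If $\rho_i=0$, then $z_i\in E$. Otherwise $\mathrm{dist}(z_i,E_1)\le2r_i\le\rho_i$. So the radii are valid.

Each eigenvalue below $1/4$ contributes at least $3/4$ to $\tau_t$, so $\dim E_1\le\frac43\tau_t$. For $E_0$, choose a basis $U$ from among its defining points. A unit vector $u=Uc$ has $\|c\|_1\le s/\sigma$, and therefore
$$\|M^{1/2}u\|_2\le s\epsilon/\sigma=1/2.$$
Thus $u^\top(I-M)u\ge3/4$ for every unit vector $u\in E_0$. Since $I-M\succeq0$, this gives $\dim E_0\le\frac43\tau_t$. Altogether $\dim E\le\frac83\cdot1024q\le C_0q$. ∎

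### C.2 All Profiles at Once: Proof of Lemma 2.1(II)

For each $\theta\in\Gamma$, run the solver above with the profile $\mathbf 1[r\ge\theta]$. It returns a subspace $E_\theta$ and radii $\rho_i^\theta$. For every $F$ of dimension at most $q$, with $\delta_i=\mathrm{dist}(z_i,F)$,
$$N_\theta:=\#\{i:\rho_i^\theta\ge\theta\}\le2\,\#\{i:8\delta_i\ge\theta\}.$$

Group the thresholds into the class with $N_\theta=0$ and the classes with $2^u\le N_\theta<2^{u+1}$. There are at most $2+\log n$ classes. Keep the least threshold in each nonempty class. Let $E$ be the sum of the kept subspaces, and let $\rho_i$ be the minimum of the kept radii $\rho_i^\theta$. The dimension bound holds, and $\rho_i\ge\mathrm{dist}(z_i,E)$.

Let $\theta\in\Gamma$, and let $\theta'\le\theta$ be the kept threshold of its class. Then
$$\#\{i:\rho_i\ge\theta\}\le N_{\theta'}\le2N_\theta\le4\,\#\{i:8\delta_i\ge\theta\}.$$

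Given a $\gamma$-monotone profile $h$, put $\bar h(r)=\sup_{u\le r}h(u)$, so that $h\le\bar h\le\gamma h$. List $\Gamma$ as $\theta_1<\theta_2<\cdots$ and let $\theta_0=0$. Since every $\rho_i$ lies in $\Gamma\cup\{0\}$,
$$\sum_i h(\rho_i)\le\sum_u\big(\bar h(\theta_u)-\bar h(\theta_{u-1})\big)\,\#\{i:\rho_i\ge\theta_u\}\le4\sum_i\bar h(8\delta_i)\le4\gamma\sum_ih(8\delta_i).\qquad∎$$

## D Hardness

### D.1 The Approximation Factor: Proof of Theorem 1.3

The instance adapts [BKW17, Lemma 3], which treats $\ell_0$ with exactly $k$ columns. Let $V$ be the $k\times d$ Vandermonde matrix $V_{ij}=j^{i-1}$. Form $M$ by stacking $k$ copies of $V$ on top of $I_d$.

For every $z\ne0$, the vector $Mz$ has at least $k$ nonzero entries. Indeed, if $Vz\neq0$, then each copy of $V$ supplies one. If $Vz=0$, then $z$ itself has more than $k$ nonzero entries. By compactness, there is an $\epsilon>0$ such that $Mz$ always has $k$ entries of magnitude at least $\epsilon\|z\|_2$.

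Let $A=\Lambda M$ for a large integer $\Lambda$. Zeroing the identity block leaves a rank-$k$ matrix, so $\mathrm{OPT}_g\le d\,g(\Lambda)$. The residual of an unselected column $j$ has the form $Az$ with $z_j=1$, so it costs at least $k\,g(\epsilon\Lambda)$. If $|S|\le d/2$, the total cost is at least $(dk/2)\,g(\epsilon\Lambda)$.

For each of the four losses, $g(\epsilon\Lambda)/g(\Lambda)\to1$ as $\Lambda\to\infty$. Choosing $\Lambda$ so that this ratio exceeds $2/3$ proves the theorem. ∎

### D.2 The Number of Columns: Proof of Theorem 1.6

As in [SWZ19], the columns come in levels, and each carries both small and large noise. The small noise makes a column expensive to scale up, and the large noise keeps it expensive when it is scaled down. We give each level its own rows, so that noise from different levels cannot cancel.

After rescaling and changing $\alpha$ by a constant factor, we may assume $g(x)=\min(x^2,|x|^p)$. Here $p=0$ for Tukey and $p=1$ for Huber. Let $Q$ be the least power of two above $256\alpha$, and put
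$$L=\Big\lfloor\frac{\log(n/k)}{13\log Q}\Big\rfloor,\qquad\Lambda=Q^{3L},\qquad W=Q^{3L}\Lambda^p .$$
If $C$ is large enough, then $L\ge1$ and $L=\Omega(\log(n/k)/\log\alpha)$.

**Construction.** For $\ell\in[L]$, let the vector $v_\ell$ have $Q^{3\ell}\Lambda^{2+p}$ entries equal to $1/\Lambda$ and $Q^{3\ell}$ entries equal to $\Lambda$. Then
$$\|tv_\ell\|_g=Q^{3\ell}\Lambda^p(t^2+t^p)\qquad\text{for }1/\Lambda\le t\le\Lambda.\tag{6}$$

Take $QW$ common rows, and a private group of rows for each level. Let the column $a_\ell$ equal $Q^{2\ell}$ on the common rows, $v_\ell$ on the private rows of level $\ell$, and zero elsewhere. Let $M$ contain $Q^{3(L-\ell)}$ copies of $a_\ell$ for each $\ell$. Both dimensions of $M$ are at most $Q^{13L}$. Let $A$ be block diagonal with $k$ copies of $M$, padded with zeros to size $n\times n$.

Keeping only the common rows of each block gives a rank-$k$ matrix. By (6), $\mathrm{OPT}_g\le2kLW$.

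**A missing level is expensive.** Suppose that no copy of $a_\ell$ is selected in some block. On the rows of that block, any fit of $a_\ell$ has the form $\sum_{e\ne0}x_ea_{\ell+e}$, where $\ell+e\in[L]$. Put
$$t_e=\tfrac14\,2^{-|e|}Q^{-2e}.$$
Since $|e|\le L-1$, we have $1/\Lambda\le t_e\le\Lambda$. There are two cases.

* Suppose that $|x_e|<t_e$ for all $e$. On the common rows, the fit then has magnitude at most $Q^{2\ell}/2$. The residual is at least $1$ on each of these rows, so it costs at least $QW\ge Q\cdot Q^{3\ell}\Lambda^p$.
* Suppose that $|x_e|\ge t_e$ for some $e$. By (6) and monotonicity, the private rows of level $\ell+e$ cost at least $Q^{3\ell}\Lambda^p\cdot Q^{3e}(t_e^2+t_e^p)$. If $e>0$, then $t_e^p\ge t_e$ and $Q^{3e}t_e=(Q/2)^e/4\ge Q/8$. If $e<0$, then $Q^{3e}t_e^2=(Q/4)^{|e|}/16\ge Q/64$.

In both cases, each copy of $a_\ell$ costs at least $(Q/64)Q^{3\ell}\Lambda^p$. The whole level therefore costs at least $QW/64$.

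If $|S|\le kL/2$, then at least $kL/2$ of the $kL$ levels have no selected column. Hence, for every $X$,
$$\|A-A_SX\|_g\ge\frac{kLQW}{128}>\alpha\cdot2kLW\ge\alpha\,\mathrm{OPT}_g.\qquad∎$$
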